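\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Unif}{Unif}

\title{Anchored-BH from a single fixed point:\\
a short self-contained proof of FDR control under PRDS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Anchored-BH procedure of Ramdas enlarges the Benjamini--Hochberg (BH) rejection set and still controls the false discovery rate under positive regression dependence (PRDS). The original proof quotes the coordinatewise BH bound. That bound carries the difficulty of the theorem, and it is usually derived by telescoping conditional tail probabilities. We prove the full theorem from the definitions and replace this computation by one observation: when all the conditional laws of the BH count are sampled with the same uniform variable, PRDS makes the samples nonincreasing, and a nonincreasing sequence has at most one fixed point. The same observation covers general monotone thresholds and gives an exact expression for the slack in the bound.
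\end{abstract}
\noindent\textbf{Keywords:} false discovery rate; e-values; closure; positive dependence; coupling.

\section{Introduction}
Let $p=(p_1,\ldots,p_m)\in[0,1]^m$ be p-values for hypotheses $H_1,\ldots,H_m$, let $I_0\subseteq[m]=\{1,\ldots,m\}$ index the true ones, and fix $\alpha\in(0,1)$. For $R,S\subseteq[m]$ put $\FDP_S(R)=|R\cap S|/(|R|\vee1)$, so that a random rejection set has $\FDR(R)=\E\FDP_{I_0}(R)$. Every law in the model is assumed to satisfy two conditions for each $i\in I_0$.
\begin{itemize}
\item \emph{Superuniformity:} $\Prob(p_i\le t)\le t$ for all $t\ge0$.
\item \emph{PRDS:} if $D\subseteq[0,1]^m$ is measurable and increasing, then $\Prob(p\in D\mid p_i\le t)$ is nondecreasing over those $t$ with $\Prob(p_i\le t)>0$.
\end{itemize}
This is the form of PRDS used by \citet{Ramdas2026a}. It is weaker than the condition of \citet{BY2001}, which conditions on $p_i=t$.

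A \emph{local e-value} for a nonempty $S\subseteq[m]$ is a nonnegative statistic whose mean is at most one whenever $S\subseteq I_0$. Given one such statistic $E_S$ for each $S$, the e-closure of \citet{Xu2025} \emph{certifies} the members of
\begin{equation}\label{eq:closure}
 \cR_\alpha=\{R\subseteq[m]:\FDP_S(R)\le\alpha E_S\text{ for all nonempty }S\subseteq[m]\}.
\end{equation}

\paragraph{Anchored-BH.}
Let $B$ be the level-$\alpha$ rejection set of \citet{BH1995}. Starting from arbitrary local e-values $F_S$, \citet{Ramdas2026a} forms
\begin{equation}\label{eq:anchor}
 E_S=\frac{\FDP_S(B)}{\alpha}+\left(1-\frac{|S|}{m}\right)F_S,
\end{equation}
with no second term when $S=[m]$. The Anchored-BH output $\bar B$ is a certified superset of $B$ of maximal size, ties being broken by a fixed measurable rule. The following is Theorem~1.1 of that paper, together with its simultaneous version.

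\begin{theorem}[Anchored-BH; \citealp{Ramdas2026a}]\label{thm:main}
Assume superuniformity and PRDS. Let $(F_S)$ be any local e-values, with any dependence on $p$ and on each other. Then every $E_S$ in \eqref{eq:anchor} is a local e-value. For all data, $B\in\cR_\alpha$, so that $\bar B$ exists and contains $B$. Moreover,
\[
 \FDR(\bar B)\le\E\Big[\max_{R\in\cR_\alpha}\FDP_{I_0}(R)\Big]\le\alpha.
\]
\end{theorem}

\paragraph{Where the work lies.}
Take $S=\{i\}$ and $F_S=1$. The first assertion of the theorem then reads
\begin{equation}\label{eq:coordinate}
 \E\left[\frac{\ind\{i\in B\}}{|B|\vee1}\right]\le\frac\alpha m,\qquad i\in I_0.
\end{equation}
Every complete proof must therefore establish \eqref{eq:coordinate}. The original proof imports it from \citet{BY2001} and \citet{BR2008}, and the later generalization in \citet[Theorem~C.1]{Ramdas2026b} takes the corresponding bound as a hypothesis. The simplest earlier derivation known to us is the telescoping argument of \citet{FDR2009}, in the form given by \citet[Theorem~2]{Wang2022}. Telescoping remains the method in recent work; see, for example, \citet[Section~S2.7]{Wei2026}.

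\paragraph{A fixed point in place of a telescoping sum.}
After splitting on the value of $|B|$, the bound \eqref{eq:coordinate} follows from
\begin{equation}\label{eq:diagonal}
 \sum_k\Prob\big(|B|=k\ \big|\ p_i\le\alpha k/m\big)\le1.
\end{equation}
The events $\{|B|=k\}$ are disjoint, but each is measured under a different law. We draw one sample $b_k$ of $|B|$ from each of these laws, using the same uniform variable every time. PRDS then gives $b_1\ge b_2\ge\cdots$. The left side of \eqref{eq:diagonal} is the expected number of $k$ with $b_k=k$, and there is never more than one.

\paragraph{Summary of contributions.}
Section~\ref{sec:main} turns this observation into a complete proof of Theorem~\ref{thm:main}, using no outside result, and compares it with the telescoping proof. Section~\ref{sec:more} records two consequences that the theorem does not need.

Anchoring is due to \citet{Ramdas2026a}, and the passage from local e-values to FDR control is due to \citet{Xu2025}. Splitting on the rejection count is standard \citep{BY2001,FDR2009}. Sampling stochastically ordered laws with a common uniform is the classical quantile coupling \citep[Section~1.A]{SS2007}. Two arguments for \emph{independent} p-values are close in spirit to ours. One obtains disjoint events by setting $p_i$ to zero \citep[second proof of Theorem~1]{Wang2022}. The other uses the point where a deterministic nonincreasing threshold crosses the diagonal \citep[Lemma~3.2(i)]{BR2008}. Our contribution is to obtain disjointness under PRDS by coupling the conditional laws. We have not seen this step elsewhere, although an argument so short may have been noticed before.

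\paragraph{Caveat.}
The theorem is not new, and the telescoping proof is already brief. What we remove is its one computational step, so the gain is greater in transparency than in length.

\section{Anchored-BH by coupling}\label{sec:main}
\subsection{Notation and the coordinatewise bound}
Write $t_k=\alpha k/m$ and let $p_{(1)}\le\cdots\le p_{(m)}$ be the ordered p-values. Let $b$ be the largest $k$ with $p_{(k)}\le t_k$, or zero if there is none. BH rejects $B=\{i:p_i\le t_b\}$.

We use two immediate properties. First, $|B|=b$: at least $b$ p-values are at most $t_b$, and one more would give $p_{(b+1)}\le t_{b+1}$. Second, raising p-values cannot raise $b$, so every set $\{b\le r\}$ is increasing. Define
\[
 x_i=\frac{m\ind\{i\in B\}}{\alpha(b\vee1)}
    =\sum_{k=1}^m\frac{\ind\{p_i\le t_k,\ b=k\}}{t_k}.
\]

\begin{lemma}[Coordinatewise bound]\label{lem:fixed}
If $i\in I_0$, then $\E x_i\le1$.
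\end{lemma}
\begin{proof}
Discard those $k\in[m]$ with $\Prob(p_i\le t_k)=0$, which contribute nothing to $\E x_i$. Take a single $U\sim\Unif(0,1)$ and let
\[
 b_k=\min\{r:\Prob(b\le r\mid p_i\le t_k)\ge U\}.
\]
This is inverse-transform sampling, so $b_k$ has the law of $b$ given $p_i\le t_k$. By PRDS the probability inside the braces is nondecreasing in $k$, so $b_k$ is nonincreasing in $k$. Hence $b_k=k$ for at most one $k$, and superuniformity gives
\begin{equation}\label{eq:chain}
 \E x_i=\sum_k\frac{\Prob(p_i\le t_k)}{t_k}\,\Prob(b_k=k)
 \le\Prob(b_k=k\text{ for some }k)\le1.\qedhere
\end{equation}
\end{proof}

\subsection{Proof of the theorem and the simultaneous guarantee}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The anchor \eqref{eq:anchor} is an average of $m$ nonnegative terms:
\begin{equation}\label{eq:average}
 E_S=\frac1m\Big(\sum_{i\in S}x_i+\sum_{i\notin S}F_S\Big).
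\end{equation}
If $S\subseteq I_0$, each term has mean at most one, so $E_S$ is a local e-value. Since $F_S\ge0$, we have $\FDP_S(B)\le\alpha E_S$ for all $S$, which says that $B\in\cR_\alpha$. If $I_0$ is empty, there are no false discoveries. Otherwise \eqref{eq:closure} gives
\[
 \FDP_{I_0}(\bar B)\le\max_{R\in\cR_\alpha}\FDP_{I_0}(R)\le\alpha E_{I_0},
\]
and we take expectations.
\end{proof}

Ties, atoms and conservative null p-values are all allowed. The variable $U$ belongs only to the analysis and plays no part in the procedure. The deduction from Lemma~\ref{lem:fixed} is that of \citet{Ramdas2026a}, written in the averaged form which that paper uses for anchored e-BH.

\subsection{Comparison with the telescoping argument}
Write $\Prob_k=\Prob(\,\cdot\mid p_i\le t_k)$ and suppose, for this comparison only, that all these laws are defined. The proof in \citet{Wang2022} reaches \eqref{eq:diagonal} in four moves.
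\begin{enumerate}
\item It introduces $\beta_k=\Prob_k(b\ge k)$, in which the event and the conditioning both vary with $k$, and adds the boundary value $\beta_{m+1}=0$.
\item It writes $\Prob_k(b=k)$ as the difference $\beta_k-\Prob_k(b\ge k+1)$.
\item It uses PRDS to shift the conditioning in the second term only, obtaining $\Prob_k(b=k)\le\beta_k-\beta_{k+1}$.
\item It sums over $k$ and cancels.
\end{enumerate}
Lemma~\ref{lem:fixed} has no differences, shifted indices or boundary value. Its only construction is the textbook realization of a stochastic ordering, which does not have to be tailored to the sum in \eqref{eq:diagonal}. That sum is then the probability of a disjoint union, just as it is under independence.

The two proofs draw on the same monotonicity. Indeed, $b_k=k$ means that $U$ lies in the interval $(\Prob_k(b<k),\Prob_k(b\le k)]$, and the amount given up in the third move is the gap between two consecutive intervals. The fixed-point argument never needs to compute these endpoints.

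\section{Further uses of the coupling}\label{sec:more}
\subsection{General monotone thresholds}
The adaptive scores of \citet[Section~3.3]{Ramdas2026a} and the closed BH procedure of \citet{Goeman2026} rely on a more general inequality of \citet[Lemma~3.2(ii)]{BR2008}. Our argument never refers to consecutive values of the threshold, so it applies unchanged to any countable range. Geometric rounding, a device also used by Blanchard and Roquain, handles the rest.

\begin{proposition}[Dependency control; \citealp{BR2008}]\label{prop:threshold}
Let $T=T(p)\in[0,\infty)$ be measurable and nonincreasing in each coordinate. Under superuniformity and PRDS,
\[
 \E\left[\frac{\ind\{p_i\le T\}}{T}\right]\le1,\qquad i\in I_0,
\]
where the ratio is read as zero on $\{T=0\}$.
\end{proposition}
\begin{proof}
Suppose first that $T$ has countable range, and let $t$ run over its positive values with $\Prob(p_i\le t)>0$. For a single $U\sim\Unif(0,1)$, put
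\[
 T_t=\min\{s:\Prob(T\le s\mid p_i\le t)\ge U\}.
\]
Then $T_t$ has the law of $T$ given $p_i\le t$. Each $\{T\le s\}$ is increasing, so $T_t$ is nonincreasing in $t$ and equals $t$ at most once. The expectation is therefore
\[
 \sum_t\frac{\Prob(p_i\le t)}{t}\,\Prob(T_t=t)\le\sum_t\Prob(T_t=t)\le1.
\]
For general $T$, fix $\rho>1$ and obtain $T'$ by rounding each positive value of $T$ up to an integer power of $\rho$, leaving zero unchanged. Then $T'$ is nonincreasing, has countable range, and satisfies $T\le T'\le\rho T$. Hence $\ind\{p_i\le T\}/T\le\rho\,\ind\{p_i\le T'\}/T'$, and the right side has mean at most $\rho$. Let $\rho\downarrow1$.
\end{proof}

\subsection{The exact unused budget}
For $i\in I_0$, let $\pi_i$ be the probability that the sequence $(b_k)$ built for coordinate $i$ has a fixed point.

\begin{corollary}[Slack identity]\label{cor:slack}
Assume PRDS and exactly uniform null p-values. Then $\FDR(B)=(\alpha/m)\sum_{i\in I_0}\pi_i$, and every nonempty $S\subseteq I_0$ satisfies
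\[
 1-\E E_S=\frac1m\sum_{i\in S}(1-\pi_i)+\left(1-\frac{|S|}{m}\right)(1-\E F_S).
\]
\end{corollary}
\begin{proof}
Uniformity makes the first inequality in \eqref{eq:chain} an equality, so $\E x_i=\pi_i$. Substitute this into $\FDP_{I_0}(B)=(\alpha/m)\sum_{i\in I_0}x_i$ and into \eqref{eq:average}.
\end{proof}

Thus the fraction of its allowance $\alpha/m$ that a uniform null leaves unspent is the probability that its sequence misses the diagonal. For example, let $m=2$, let $p_1$ be uniform, and put $p_2=\min\{1,4p_1/3\}$. Then $b=2$ if $p_1\le3\alpha/4$, and $b=0$ otherwise. For $i=1$, the pair $(b_1,b_2)$ is $(2,2)$ with probability $3/4$ and $(2,0)$ with probability $1/4$. Only the first has a fixed point, in agreement with the direct calculation $\E x_1=\Prob(p_1\le3\alpha/4)/\alpha=3/4$.

\section{Discussion}
Each assumption of Theorem~\ref{thm:main} is used once. PRDS orders the samples $b_k$, superuniformity bounds the weights in \eqref{eq:chain}, and validity of $F_S$ controls the remaining $m-|S|$ terms of \eqref{eq:average}. Corollary~\ref{cor:slack} also separates two sources of conservativeness. An auxiliary e-value of mean one removes the second term of the identity. The first term depends only on the joint law of the p-values, and no choice of $F_S$ in \eqref{eq:anchor} can recover it.

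\end{document}
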